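\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\bits}{\mathtt{bits}}
\newcommand{\dig}{\mathtt{dig}}
\newcommand{\Mult}{\mathtt{Mult}}
\newcommand{\rfl}{\rho_{\mathrm{floor}}}
\newcommand{\rinv}{\rho_{\mathrm{inv}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }

\title{Super-Expressive Approximation at the Entropy Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the parameter cost of approximating H\"older functions of any smoothness $s=r+\gamma$ on $[0,1]^D$ by networks with floor, ReLU, ReQU and reciprocal activations. Fan, Li, Wang and Wang reached uniform error $\varepsilon$ with an architecture that grows with $r$ and a parameter magnitude $\mathcal P$ satisfying $\log\mathcal P=O(\varepsilon^{-2D/s}\log(1/\varepsilon))$. Later work obtained the optimal order for $s\le1$ with other activations. We show that one architecture of width $\max\{2D,7\}$ and depth $9$ achieves $\log\mathcal P=O(\varepsilon^{-D/s})$ for every $s>0$. The total bit length of its parameters is $1+o(1)$ times the metric entropy of the H\"older ball, so even the leading constant is optimal. We also prove that with width $W$, depth $L$ and real parameters bounded by $P\ge1$, the best worst-case error has exact order $(W^2L\,2^L\log(WP))^{-s/D}$ in every $L^p$, $1\le p\le\infty$, once $W$ and $L$ exceed fixed thresholds.
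\end{abstract}

\noindent\textbf{Keywords:} super-expressive networks, parameter magnitude, metric entropy, Chinese Remainder Theorem, H\"older classes

\section{Introduction}
\subsection{Background and Our Result}

With suitable activations, a network of fixed size can approximate every continuous function on a cube to any accuracy \citep{MP99,Yar21,ZSY22}. All information about the target then sits in a bounded number of parameters. The basic quantitative question is how large these parameters have to be, and how many bits they need.

\citet{Fan26} studied this question for four piecewise rational activations: floor, ReLU, ReQU and a reciprocal. They stored local Taylor coefficients by means of the Chinese Remainder Theorem (CRT). For targets of smoothness $s=r+\gamma$ on $[0,1]^D$, their Theorem~2 gives uniform error $\varepsilon$ with
\begin{equation}\label{eq:fan}
\text{width }\max\Bigl\{2D,\,D+5\tbinom{D+r}{r}+1\Bigr\},\quad
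\text{depth }r+9,\quad
\log\mathcal P=O\bigl(\varepsilon^{-2D/s}\log\tfrac1\varepsilon\bigr),
\end{equation}
where $\mathcal P$ is the largest absolute value of a parameter. The metric entropy of the target class is only of order $\varepsilon^{-D/s}$. \citet{Li26} and \citet{Cheng26} have since reached this order, up to constant factors, when $s\le1$. The first result concerns $L^p$ with $p<\infty$ and uses an activation with an exponential branch. The second uses a non-elementary activation whose graph lists all the tables that might be needed.

We keep the activations of \citet{Fan26} and treat every smoothness in the uniform norm. We prove two results.

\smallskip
$\bullet$ \textbf{One architecture attains the entropy.} Width $\max\{2D,7\}$ and depth $9$ suffice for every $s>0$, with $\log\mathcal P=O(\varepsilon^{-D/s})$ (Theorem~\ref{thm:one}). This halves the exponent in \eqref{eq:fan} and removes the logarithm. The network is never wider or deeper than in \eqref{eq:fan}, and its size does not depend on $r$. Its total bit length is asymptotically equal to the metric entropy, which no fixed architecture can improve, whatever its activations. Only one weight depends on the target. A single elementary activation gives the same conclusions at depth $17$ (Corollary~\ref{cor:single}).

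\smallskip
$\bullet$ \textbf{The joint rate in width, depth and magnitude.} For width $W$, depth $L$ and real parameters bounded by $P$, the optimal error has order $(W^2L\,2^L\log(WP))^{-s/D}$ (Theorem~\ref{thm:two}). In particular, $\log\mathcal P\gtrsim\varepsilon^{-D/s}$ is necessary for every fixed architecture with these activations, even if its parameters have infinite precision.

\subsection{Related Work}

\textbf{Networks of growing size.}
Rates for ReLU networks in terms of their size were developed by \citet{Yar17,Yar18}, \citet{Lu21}, \citet{SYZ22}, \citet{Sie23} and \citet{Nag26}, among others. We borrow several devices from this literature. Reading data from the digits of a weight, and counting sign patterns layer by layer, go back to \citet{BMM98}; see also \citet{BHLM19}. \citet{Yar17} shared a cache of local profiles among many subintervals, in the spirit of the tabulation method of \citet{ADKF70}. \citet{Sie23} obtained $L^p$ lower bounds by averaging over shifts of a grid.

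\medskip\noindent
\textbf{Parameter bounds for networks of fixed size.}
An early quantitative bound is due to \citet{Bek22}. Table~\ref{tab:compare} lists the closest recent results. \citet{Li26} also proved the joint rate $(W^2\log(eWP))^{-s/D}$ for their activation, at fixed depth and for $s\le1$, $p<\infty$. This is the closest predecessor of Theorem~\ref{thm:two}. Their magnitude lower bound discretizes the parameters and assumes a H\"older continuous activation, so it does not cover the floor. \citet{Cheng26} already stored the target in a single integer. These works have advantages in other respects. The activation of \citet{Li26} is Lipschitz, \citet{Cheng26} need only $d+1$ or $d+3$ neurons in dimension $d$, and \citet{Fan26} have a separate network of depth $5$ for Lipschitz targets.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Work & Smoothness & Norm & Activations & Cost\\
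\midrule
\citet{Fan26} & $s>0$ & uniform & piecewise rational & $\log\mathcal P=O(\varepsilon^{-2D/s}\log\frac1\varepsilon)$\\
\citet{Li26} & $s\le1$ & $L^p$, $p<\infty$ & triangular, exponential & $\log\mathcal P=\Theta(\varepsilon^{-D/s})$\\
\citet{Cheng26} & $s\le1$ & uniform & floor, exponential & $O(\varepsilon^{-D/s}\log\frac1\varepsilon)$ bits\\
\citet{Cheng26} & $s\le1$ & uniform & non-elementary lookup & $\Theta(\varepsilon^{-D/s})$ bits\\
Theorem~\ref{thm:one} & $s>0$ & uniform & piecewise rational & $(1+o(1))H$ bits\\
\bottomrule
\end{tabular}
\caption{Fixed architectures at error $\varepsilon$. Here $H\asymp\varepsilon^{-D/s}$ is the metric entropy.}
\label{tab:compare}
\end{table}

\noindent
\textbf{Arithmetic with integer division.}
Our Lemma~\ref{lem:crt} is the G\"odel encoding used by \citet{Fan26}, with a product of primes in place of a factorial. Lemma~\ref{lem:poly} adapts Bshouty's method of evaluating a polynomial in a number of operations independent of its degree, which \citet{LZ07} present and extend to several variables. The version given here needs only one reciprocal for all $D$ variables.

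\section{Preliminaries}

Throughout, $\Omega=[0,1]^D$, $r\in\mathbb N_0$, $\gamma\in(0,1]$, and
\[
s:=r+\gamma,\qquad \nu:=D/s,\qquad N:=\tbinom{D+r}{r}.
\]
Logarithms have base $2$. For a vector, $\|x\|$ is the maximum norm. For a function, $\|f\|_\infty$ is the supremum of $|f|$ over all points of $\Omega$. Unless stated otherwise, constants and asymptotic notation may depend on $D,r,\gamma,A,B$, but not on the target $f$.

\begin{definition}[H\"older Ball]
For $f\in C^r(\Omega)$, $A>0$ and $B\ge0$, put
\begin{gather*}
[f]:=\max_{|\alpha|=r}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|^\gamma},\\
\F_{A,B}:=\bigl\{f\in C^r(\Omega):[f]\le A,\ |\partial^\alpha f(0)|\le B\text{ for }|\alpha|\le r\bigr\}.
\end{gather*}
\end{definition}

This ball contains every target allowed in Theorem~2 of \citet{Fan26} with the same $A$ and $B$. Let $T_zf$ be the Taylor polynomial of degree $r$ at $z$. If $[f]\le A$, the mean value theorem and downward induction on $|\alpha|$ give
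\begin{equation}\label{eq:taylor}
|\partial^\alpha(f-T_zf)(x)|\le D^rA\,\|x-z\|^{s-|\alpha|}\qquad(|\alpha|\le r).
\end{equation}
Taking $z=0$, we find $C_0=C_0(D,r)$ such that every $f\in\F_{A,B}$ satisfies
\begin{equation}\label{eq:modulus}
\max_{|\alpha|\le r}\|\partial^\alpha f\|_\infty\le C_0(A+B),\qquad
|f(x)-f(y)|\le C_0(A+B)\|x-y\|^\gamma .
\end{equation}

\begin{definition}[Metric Entropy]
An $\varepsilon$-cover of a class $\F$ is a set of functions $\psi:\Omega\to\mathbb R$ such that each $f\in\F$ has $\|f-\psi\|_\infty\le\varepsilon$ for one of them. The entropy $H(\F,\varepsilon)$ is the logarithm of the least size of an $\varepsilon$-cover. We write $h(\delta):=H(\F_{1,0},\delta)$.
\end{definition}

By a theorem of \citet{KT59}, the class
\[
\mathcal U:=\{f:[f]\le1,\ \|\partial^\alpha f\|_\infty\le1\text{ for }|\alpha|\le r\}
\]
has $H(\mathcal U,\delta)\asymp\delta^{-\nu}$ as $\delta\to0$.

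\begin{definition}[Networks]
Each hidden neuron applies one of the activations
\[
\rfl(t)=\fl t,\quad \rho_1(t)=\max\{t,0\},\quad \rho_2(t)=\rho_1(t)^2,\quad
\rinv(t)=\begin{cases}1/t,&t\ge1,\\2-t,&t<1,\end{cases}
\]
or the identity, to an affine function of the preceding layer. The output layer is affine. The width is the largest size of a hidden layer, identity neurons included. The depth counts the hidden layers and the output layer. An architecture specifies the layer sizes and the activation of each neuron. We write $\mathcal P(\Phi)$ for the largest absolute value of a weight or bias of $\Phi$. The class $\mathcal N(W,L,P)$ consists of the networks $\Omega\to\mathbb R$ of width at most $W$ and depth at most $L$ with real parameters and $\mathcal P(\Phi)\le P$.
\end{definition}

These are the conventions of \citet{Fan26}. One layer multiplies exactly:
\begin{equation}\label{eq:mult}
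uv=\Mult(u,v):=\tfrac14\bigl(\rho_2(u+v)+\rho_2(-u-v)-\rho_2(u-v)-\rho_2(v-u)\bigr).
\end{equation}
When $u\ge v\ge0$, the two neurons $\rho_2(u\pm v)$ suffice.

\begin{definition}[Bit Length]
A fraction $u/v$ in lowest terms, with $v\ge1$, has $\bits(u/v):=\lceil\log(|u|+2)\rceil+\lceil\log(v+1)\rceil$. For a network with rational parameters, $\bits(\Phi)$ is the sum of the bit lengths of all its weights and biases. Thus $\log\mathcal P(\Phi)\le\bits(\Phi)$.
\end{definition}

\begin{definition}[Digit Readout]
For $b\in\mathbb N_+$ and $z\ge0$, put $\dig_b(z):=\fl{2^bz}-2^b\fl z$.
\end{definition}

This is the integer formed by the first $b$ binary digits of $z$ after the point, and two floor neurons in one layer produce it. For an integer $o\ge0$, the number $\dig_w(2^oz)$ is formed by digits $o+1,\dots,o+w$.

\section{Approximation of H\"older-Smooth Functions by One Architecture}

Our first theorem shows that fixing the architecture asymptotically costs nothing in description length.

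\begin{maintheorem}[Approximation at the entropy limit]\label{thm:one}
For each $D$ there is an architecture of width $\max\{2D,7\}$ and depth $9$, with $3D+34$ hidden neurons and activations $\rfl,\rho_1,\rho_2,\rinv$, such that the following holds for all $r,\gamma,A,B$. For every $\varepsilon\in(0,1)$ and $f\in\F_{A,B}$, some network $\Psi$ with this architecture and rational parameters satisfies
\begin{equation}\label{eq:order}
\|\Psi-f\|_\infty\le\varepsilon,\qquad
\log\mathcal P(\Psi)\le\bits(\Psi)\le C\varepsilon^{-D/s}.
\end{equation}
More precisely, as $\varepsilon\to0$ and uniformly in $f$,
\begin{equation}\label{eq:sharp}
\bits(\Psi)\le(1+o(1))\,H(\F_{A,B},\varepsilon).
\end{equation}
All parameters are independent of $f$ except for one weight $K_f\in\mathbb N_0$.

Conversely, fix any architecture with any activations. If networks with this architecture and rational parameters approximate every $f\in\F_{A,B}$ within $\varepsilon$, then their bit length is at least $(1-o(1))H(\F_{A,B},\varepsilon)$ in the worst case.
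\end{maintheorem}

\subsection{Idea of the Construction in Theorem~\ref{thm:one}}

\emph{1. Use few CRT moduli with long residues.}
A table with $m$ entries of $b$ bits costs about $m\max\{b,2m\}$ bits in our CRT encoding. With one entry per cell, the quadratic term dominates; such a term is what doubles the exponent in \eqref{eq:fan}. When $b\ge2m$, almost nothing is wasted. We therefore arrange the $H$ bits describing $f$ in about $\sqrt H/2$ blocks of about $2\sqrt H$ bits.

\smallskip
\emph{2. Tabulate the shifts.}
Reading a field inside a block requires a variable power of $2$, and no exponential activation is available. We store the required powers in further CRT tables, shared by all blocks. The fields grow longer as $\varepsilon\to0$, so these tables cost only $o(H)$ bits.

\smallskip
\emph{3. Describe each cell by a label.}
We choose cells on which $f$ carries about $\sqrt{\log(1/\varepsilon)}$ bits beyond a polynomial. The label of a cell points into a nearly minimal cover of the possible remainders. This cover is small enough to be tabulated in full. One Taylor polynomial serves about $\log(1/\varepsilon)$ adjacent cells, so the polynomials cost only $O(1)$ bits per cell.

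\smallskip
\emph{4. Evaluate the polynomial without unpacking it.}
A single reciprocal, expanded as a geometric series, contains all monomials in separate digits. One multiplication and two floors then return the value of the polynomial. This makes the architecture independent of $r$.

\subsection{Proof of Theorem~\ref{thm:one}}

We need two arithmetic lemmas and a comparison of the entropy at different scales.

\begin{lemma}[CRT tables]\label{lem:crt}
For $m,b\in\mathbb N_+$ there is a positive integer $c=c(m,b)\le2^{\max\{b,2m\}+1}$ with the following property. For all $y_0,\dots,y_{m-1}\in\{0,\dots,2^b-1\}$ there is $K\in\mathbb N_0$ such that
\begin{gather*}
\dig_b\Bigl(\frac K{1+(i+1)c}\Bigr)=y_i\qquad(0\le i<m),\\
\log(K+1)\le m\bigl(\max\{b,2m\}+1+\log(m+1)\bigr).
\end{gather*}
\end{lemma}

\begin{proof}
The product of the primes not exceeding $m$ is at most $4^m$ \citep[Theorem~415]{HW}. Let $c$ be its least multiple with $c\ge2^b$, so that $c\le2^b+4^m$. Put $p_i=1+(i+1)c$. A prime dividing $p_i$ and $p_j$, with $i<j$, divides $(j-i)c$ but not $c$. It therefore divides $j-i<m$, and then it divides $c$, a contradiction. So the $p_i$ are pairwise coprime.

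By the CRT there is $0\le K<\prod_ip_i\le((m+1)c)^m$ with $K\equiv\lceil y_ip_i2^{-b}\rceil\pmod{p_i}$ for all $i$. Since $p_i>2^b$, the number $\lceil y_ip_i2^{-b}\rceil/p_i$ lies in $[y_i2^{-b},(y_i+1)2^{-b})\subseteq[0,1)$. It is thus the fractional part of $K/p_i$, and its first $b$ digits form $y_i$.
\end{proof}

\begin{lemma}[Polynomial evaluation by one reciprocal]\label{lem:poly}
Let $R,S\in\mathbb N_+$, and put
\[
e_d=(r+1)^D+(r+1)^{d-1},\qquad J=(r+1)^{D+1},\qquad X=8(NS+1)(DR)^{J+1}.
\]
For integers $c_\alpha$ with $|c_\alpha|\le S$ and for $n\in\{0,\dots,R-1\}^D$, define
\[
\Pi(n)=\sum_{|\alpha|\le r}c_\alpha\frac{|\alpha|!}{\alpha!}n^\alpha,\quad
\Lambda=X^J+\sum_{|\alpha|\le r}c_\alpha X^{e\cdot\alpha},\quad
G=\Bigl(1-\sum_{d=1}^Dn_dX^{-e_d}\Bigr)^{-1}.
\]
Then $1\le G\le2\le\Lambda<2X^J$ and
\begin{equation}\label{eq:poly}
\Pi(n)=\fl{\Lambda G+\tfrac12}-X\fl{\Lambda G/X+\tfrac12}.
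\end{equation}
\end{lemma}

\begin{proof}
The inequalities follow from $0\le\sum_dn_dX^{-e_d}\le DR/X\le1/8$ and $|\Lambda-X^J|\le NSX^{J-1}\le X^J/8$. The geometric series and the multinomial theorem give
\[
G=\sum_{j\ge0}\mu_jX^{-j},\qquad
\mu_j=\sum_{\alpha\in\mathbb N_0^D:\ e\cdot\alpha=j}\frac{|\alpha|!}{\alpha!}n^\alpha\in\mathbb N_0 .
\]
Since $|\alpha|\le e\cdot\alpha$, we have $\mu_j\le\sum_{k=0}^j(\sum_dn_d)^k\le(1+\sum_dn_d)^j\le(DR)^j$.

If $|\alpha|\le r$, then $e\cdot\alpha<J$, and $e\cdot\alpha$ modulo $(r+1)^D$ equals $\sum_d\alpha_d(r+1)^{d-1}$, which determines $\alpha$. If $|\alpha|>r$, then $e\cdot\alpha>J$. Hence $\mu_J=0$, and $\mu_{e\cdot\alpha}=\frac{|\alpha|!}{\alpha!}n^\alpha$ for $|\alpha|\le r$.

Now multiply the series by $\Lambda$. The terms with positive powers of $X$ add up to $XI$ for an integer $I$. The terms with power zero add up to $\Pi(n)$. The remaining terms add up to a number $\zeta$ with
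\[
|\zeta|\le(NS+1)\sum_{i\ge1}(DR)^{J+i}X^{-i}\le\frac{2(NS+1)(DR)^{J+1}}X=\frac14 .
\]
Also $|\Pi(n)|\le NS(DR)^J\le X/8$. The two floors in \eqref{eq:poly} are therefore $XI+\Pi(n)$ and $I$.
\end{proof}

The third lemma is only a tool, and we claim no novelty for it. It combines the cell-by-cell covering argument of \citet{KT59} with the usual subadditivity reasoning.

\begin{lemma}[Entropy at different scales]\label{lem:entropy}
\textup{(i)} For $\delta,\eta>0$, $H(\F_{1,B},\delta+\eta)\le h(\delta)+N\log(1+2NB/\eta)$.

\textup{(ii)} The number $\kappa:=\liminf_{\delta\to0}\delta^\nu h(\delta)$ is positive and finite, and $h(\delta)=(\kappa+o(1))\delta^{-\nu}$ as $\delta\to0$.
\end{lemma}

\begin{proof}
(i) If $g\in\F_{1,B}$, then $g-T_0g\in\F_{1,0}$. Round the $N$ coefficients of $T_0g$ toward zero to multiples of $\eta/N$. This changes the polynomial by at most $\eta$ on $\Omega$ and leaves at most $1+2NB/\eta$ possible values for each coefficient.

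(ii) By \eqref{eq:taylor}, $D^{-r}\F_{1,0}\subseteq\mathcal U\subseteq\F_{1,1}$. Together with (i), this gives $h(\delta)\asymp\delta^{-\nu}$, so $0<\kappa<\infty$.

For $f\in\F_{1,0}$ and $a\in\{0,\dots,M-1\}^D$, let $g_a(y)=M^sf((a+y)/M)$ on $\Omega$. Then $[g_a]\le1$. Let $P_a$ be $T_0g_a$ rounded as in (i); in particular $P_0=0$. The function $g_a$ is within $\delta+\eta$ of the sum of $P_a$ and an element of a minimal $\delta$-cover of $\F_{1,0}$.

We count the families $(P_a)$ in lexicographic order. For each $a\ne0$, fix a coordinate vector $u$ such that $a-u$ is also an index. By \eqref{eq:taylor}, the number $\partial^\alpha g_a(0)=\partial^\alpha g_{a-u}(u)$ is within $D^r+r!\,\eta$ of $\partial^\alpha P_{a-u}(u)$. Given $P_{a-u}$, each coefficient of $P_a$ thus has at most $2+2Nr!+2ND^r/\eta$ possible values. Consequently
\[
h\bigl((\delta+\eta)M^{-s}\bigr)\le M^D\bigl[h(\delta)+N\log(2+2Nr!+2ND^r/\eta)\bigr].
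\]
Taking $M=\lceil((\delta+\eta)/\varepsilon)^{1/s}\rceil$ gives
\begin{equation}\label{eq:limsup}
\limsup_{\varepsilon\to0}\varepsilon^\nu h(\varepsilon)\le(\delta+\eta)^\nu\bigl[h(\delta)+N\log(2+2Nr!+2ND^r/\eta)\bigr].
\end{equation}
Put $\eta=\delta^2$ and let $\delta\to0$ along a sequence realizing the lower limit. The right side tends to $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
It suffices to construct $\Psi$ for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ a small constant, since the network for $\varepsilon_0$ serves all larger $\varepsilon$.

\step{Scales.}
Put
\[
\lambda=\log(1/\varepsilon),\qquad \delta=\lambda^{-1/(2\nu)},\qquad \ell=\lceil\lambda\rceil,\qquad B'=D^r\ell^s .
\]
Let $M$ be the least positive multiple of $\ell$ with $AM^{-s}(\delta+5\delta^2)\le\varepsilon$, and put $\tau=AM^{-s}\delta^2$. Since $\ell=o((\delta/\varepsilon)^{1/s})$,
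\begin{equation}\label{eq:M}
M^D=(1+o(1))(A/\varepsilon)^\nu\lambda^{-1/2}.
\end{equation}
Let $q$ be the least positive integer with $C_0(1+B')q^{-\gamma}\le\delta^2$. Let $R$ be the least positive multiple of $Mq$ with $C_0(A+B)(2/R)^\gamma\le\tau$, and let $Q=\lceil Nr!R^r/\tau\rceil$. Then $\log q=O(\log\lambda)$, while $\log R$ and $\log Q$ are $O(\lambda)$.

\step{Addresses.}
For $x\in\Omega$ and $1\le d\le D$, define
\[
n_d=\fl{(R-1)x_d},\qquad a_d=\fl{Mn_d/R},\qquad u_d=\fl{Mqn_d/R}-qa_d .
\]
Then $0\le n_d<R$, $0\le a_d<M$ and $0\le u_d<q$, also on the boundary of $\Omega$. As $R/M$ is an integer, $a_d=\fl{M(R-1)x_d/R}$. The point $y=Mn/R-a$ lies in $\Omega$, and
\begin{equation}\label{eq:address}
\|x-n/R\|\le2/R,\qquad \|y-u/q\|\le1/q .
\end{equation}
We number the cell $(a+\Omega)/M$ by $t=\sum_dM^{d-1}a_d$, and the position in the cell by $\bar u=\sum_dq^{d-1}u_d$. A \emph{row} consists of the $\ell$ cells with a common value of $\fl{t/\ell}$. Since $\ell$ divides $M$, these cells are consecutive in the first coordinate direction. If $z$ is the lower corner of the first cell of the row containing cell $a$, then $\|a/M-z\|\le\ell/M$.

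\step{One polynomial per row.}
Expand $Q\,T_zf(n/R)$ in the basis $\frac{|\alpha|!}{\alpha!}n^\alpha$ and round the coefficients down to integers. Call the result $\Pi_z(n)$. Then
\begin{equation}\label{eq:round}
|\Pi_z(n)/Q-T_zf(n/R)|\le Nr!R^r/Q\le\tau .
\end{equation}
By \eqref{eq:modulus}, the integer coefficients are bounded by some $S=O(Q)$ that is independent of $f$ and $z$. Lemma~\ref{lem:poly} encodes $\Pi_z$ by a positive integer $\Lambda_z<2^{w'}$, where $w'=\lceil\log(2X^J)\rceil=O(\lambda)$.

\step{One label per cell.}
The rescaled remainder
\[
g_a(\cdot)=A^{-1}M^s\,(f-T_zf)\bigl((a+\cdot)/M\bigr)
\]
belongs to $\F_{1,B'}$ by \eqref{eq:taylor}. By Lemma~\ref{lem:entropy}, this class has a $(\delta+\delta^2)$-cover $\psi_0,\dots,\psi_{2^w-1}$, where
\begin{equation}\label{eq:w}
w=\bigl\lceil h(\delta)+N\log(1+2NB'/\delta^2)\bigr\rceil=(\kappa+o(1))\sqrt\lambda .
\end{equation}
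Allowing repetitions, we may assume that each $\psi_v$ is within $\delta+\delta^2$ of some member of $\F_{1,B'}$. The integers
\[
\Delta(v,\bar u)=\fl{QAM^{-s}\psi_v(u/q)}
\]
do not depend on $f$, and satisfy $|\Delta|<2^{b'-1}$ for some integer $b'=O(\lambda)$. Choose a label $v_a$ with $\|g_a-\psi_{v_a}\|_\infty\le\delta+\delta^2$ for each cell, and set
\begin{equation}\label{eq:Psi}
\Psi(x)=\bigl(\Pi_z(n)+\Delta(v_a,\bar u)\bigr)/Q .
\end{equation}

\step{Error estimate.}
We have $f(n/R)=T_zf(n/R)+AM^{-s}g_a(y)$. By \eqref{eq:modulus} and \eqref{eq:address}, $|f(x)-f(n/R)|\le\tau$ and $|g_a(y)-g_a(u/q)|\le\delta^2$. Using \eqref{eq:round} and $1/Q\le\tau$, we obtain for every $x\in\Omega$
\[
|f(x)-\Psi(x)|\le\tau+\tau+AM^{-s}(\delta+2\delta^2)+1/Q\le AM^{-s}(\delta+5\delta^2)\le\varepsilon .
\]

\step{The target-dependent integer.}
Let $k$ be the least multiple of $\ell$ with $k\ge2\sqrt{M^D/w}$, and put
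\[
m=\lceil M^D/k\rceil,\qquad b=kw+(k/\ell)w' .
\]
Since $w'/\ell=O(1)$ and $w\to\infty$, \eqref{eq:M} and \eqref{eq:w} give
\[
k\sim2\sqrt{M^D/w},\qquad m\sim\tfrac12\sqrt{M^Dw},\qquad b\sim2\sqrt{M^Dw}.
\]
In particular, $b\ge2m$ and $b\ge2k$ for small $\varepsilon$.

Cell number $t$ lies in block $i=\fl{t/k}$ at position $j=t-ki$. Each block is a union of rows. We describe it by a string of $b$ bits: first its $k$ labels, with $w$ bits each, and then its $k/\ell$ codes $\Lambda_z$, with $w'$ bits each. Unused fields of the last block are filled with zeros. The label and the code belonging to position $j$ are preceded by
\[
o_1(j)=jw\qquad\text{and}\qquad o_2(j)=kw+\fl{j/\ell}w'
\]
bits, respectively. Lemma~\ref{lem:crt}, with $c=c(m,b)$, stores the $m$ strings in an integer $K_f$ satisfying
\begin{equation}\label{eq:Kf}
\log(K_f+1)\le m\bigl(b+1+\log(m+1)\bigr)=(1+o(1))M^Dw=(\kappa+o(1))(A/\varepsilon)^\nu .
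\end{equation}

\step{The auxiliary integers.}
We apply Lemma~\ref{lem:crt} three more times, to tables that do not depend on $f$. With $c'=c(k,b)$, let $K_1$ and $K_2$ store $(2^{o_1(j)})_{j<k}$ and $(2^{o_2(j)})_{j<k}$. Their bit lengths are $O(kb)=O(M^D)=o(\varepsilon^{-\nu})$. With $c''=c(2^wq^D,b')$, let $K_3$ store $\Delta(v,\bar u)+2^{b'-1}$ at index $\bar u+q^Dv$. Both $c''$ and $K_3$ have bit length $2^{O(\sqrt\lambda)}=o(\varepsilon^{-\nu})$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{c p{0.62\textwidth} c c}
\toprule
Layer & Neurons & Carried by $\rho_1$ & Width\\
\midrule
1 & $n_d=\fl{(R-1)x_d}$ and $a_d=\fl{M(R-1)x_d/R}$, $d\le D$ & & $2D$\\
2 & $\fl{Mqn_d/R}$, $d\le D$;\quad $i=\fl{t/k}$;\newline
$\rinv\bigl(X^{e_D}-\sum_dn_dX^{e_D-e_d}\bigr)=X^{-e_D}G$ & $t,\ \sum_dq^da_d$ & $D+4$\\
3 & $\xi=\rinv(1+(i+1)c)$;\quad $\xi'=\rinv(1+(j+1)c')$ & $\bar u,\ G$ & $4$\\
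4 & $U=\rho_1(K_f\xi+2^b)$;\newline four floors for $E_1=\dig_b(K_1\xi')$, $E_2=\dig_b(K_2\xi')$ & $\bar u,\ G$ & $7$\\
5 & $\rho_2(U\pm E_1)$;\quad $\rho_2(U\pm E_2)$ & $\bar u,\ G$ & $6$\\
6 & four floors for $v=\dig_w(UE_1)$, $\Lambda=\dig_{w'}(UE_2)$ & $\bar u,\ G$ & $6$\\
7 & $\xi''=\rinv(1+(\bar u+q^Dv+1)c'')$;\quad $\rho_2(\Lambda\pm G)$ & & $3$\\
8 & two floors for $\dig_{b'}(K_3\xi'')$;\quad the two floors in \eqref{eq:poly} & & $4$\\
9 & affine output $\bigl(\Pi_z(n)+\dig_{b'}(K_3\xi'')-2^{b'-1}\bigr)/Q$ & & $1$\\
\bottomrule
\end{tabular}
\caption{The network $\Psi$. The argument of each neuron is affine in the preceding layer.}
\label{tab:net}
\end{table}

\step{Width and depth.}
Table~\ref{tab:net} lists the network. The quantities $j=t-ki$, $G$ and $\bar u=\sum_dq^{d-1}\fl{Mqn_d/R}-\sum_dq^da_d$ are affine in layer~2. By Lemma~\ref{lem:crt}, the first $b$ digits of $U$ after the point are the string of block $i$, and $E_1=2^{o_1(j)}$, $E_2=2^{o_2(j)}$. Since $U\ge2^b\ge E_1,E_2$, the products $UE_1$ and $UE_2$ are affine in layer~5 by \eqref{eq:mult}. Layer~6 therefore yields $v=v_a$ and $\Lambda=\Lambda_z$. Since $\Lambda\ge G\ge0$, the product $\Lambda G$ is affine in layer~7. Lemmas~\ref{lem:crt} and~\ref{lem:poly} now show that the output is exactly \eqref{eq:Psi}. The width is $\max\{2D,D+4,7\}=\max\{2D,7\}$, and the hidden layers contain $3D+34$ neurons.

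\step{Bit length.}
The integer $K_f$ occurs once, on the edge from $\xi$ to $U$. Every other parameter is obtained by a bounded number of arithmetic operations from
\[
1,\ M,\ q,\ R,\ Q,\ X,\ k,\ 2^w,\ 2^{w'},\ 2^b,\ 2^{b'},\ c,\ c',\ c'',\ K_1,\ K_2,\ K_3 .
\]
These integers are independent of $f$ and have bit length $o(\varepsilon^{-\nu})$. The number of parameters is fixed, so \eqref{eq:Kf} gives
\begin{equation}\label{eq:total}
\bits(\Psi)\le(\kappa+o(1))(A/\varepsilon)^\nu .
\end{equation}
This proves \eqref{eq:order}. Since $A\F_{1,0}\subseteq\F_{A,B}$, we have $H(\F_{A,B},\varepsilon)\ge h(\varepsilon/A)\ge(\kappa-o(1))(A/\varepsilon)^\nu$, and \eqref{eq:sharp} follows.

\step{The converse.}
Suppose that an architecture has $n_0$ parameters and that bit length $\beta$ suffices for all targets. A parameter vector is determined by $n_0$ signs, the $2n_0$ lengths of its numerators and denominators, and at most $\beta$ binary digits. There are thus at most $2^{n_0}\beta^{2n_0}2^\beta$ networks, and they form an $\varepsilon$-cover. Hence $H(\F_{A,B},\varepsilon)\le\beta+2n_0\log\beta+n_0$. As the left side tends to infinity, $\beta\ge(1-o(1))H(\F_{A,B},\varepsilon)$.
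\end{proof}

The constant in \eqref{eq:total} can be bounded explicitly. By \eqref{eq:taylor} we have $h(D^r)=0$, so \eqref{eq:limsup} with $\delta=\eta=D^r$ gives
\[
\kappa\le(2D^r)^{D/s}\,N\log\bigl(2+2N(r!+1)\bigr).
\]

\begin{corollary}[A single activation]\label{cor:single}
Let $\rho(t)=\fl t$ for $t\ge0$ and $\rho(t)=-1/t$ for $t<0$. An architecture of width $\max\{2D,10\}$ and depth $17$, in which every hidden neuron uses $\rho$, satisfies \eqref{eq:order} and \eqref{eq:sharp} for all $r,\gamma,A,B$. Again only one weight depends on $f$.
\end{corollary}

\begin{proof}
In Table~\ref{tab:net}, every hidden neuron has a nonnegative argument, and every argument of $\rinv$ is a positive integer. For such arguments,
\begin{gather*}
\fl t=\rho(\rho(t)),\qquad 1/t=\rho(-\rho(t)),\qquad t=\rho\bigl(-\rho(-t-1)\bigr)-1,\\
t^2=\rho\bigl(\rho(-t-2)-\rho(-t-1)\bigr)-3\rho\bigl(-\rho(-t-1)\bigr)+1 .
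\end{gather*}
Replace each hidden layer by two layers according to these identities. A square uses two neurons in each new layer, and the other operations use one. The integer $K_f$ still occurs once, now as the weight $-K_f$. All other parameters arise from the remaining old ones by a bounded number of arithmetic operations, so they have bit length $o(\varepsilon^{-\nu})$.
\end{proof}

\section{Approximation with Prescribed Width, Depth and Magnitude}

We now let the three resources vary independently. For $1\le p\le\infty$, define
\[
\mathcal E_p(W,L,P):=\sup_{f\in\F_{A,B}}\ \inf_{\Phi\in\mathcal N(W,L,P)}\|f-\Phi\|_{L^p(\Omega)} .
\]

\begin{maintheorem}[Joint rate]\label{thm:two}
There are positive constants $c,C,W_0,L_0$, depending only on $D,r,\gamma,A,B$, such that for all integers $W\ge W_0$ and $L\ge L_0$, all $P\ge1$ and all $1\le p\le\infty$,
\[
c\,\bigl(W^2L\,2^L\log(WP)\bigr)^{-s/D}\le\mathcal E_p(W,L,P)\le C\,\bigl(W^2L\,2^L\log(WP)\bigr)^{-s/D}.
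\]
The lower bound holds for all $W,L\ge2$.
\end{maintheorem}

The rate says that each of the roughly $W^2L$ parameters can hold about $2^L\log(WP)$ usable bits. With $W$ and $L$ fixed, it shows that the order of $\log\mathcal P$ in \eqref{eq:order} is optimal among real parameters. With $W\ge W_0$ and $P\ge1$ fixed, it determines the least depth for error $\varepsilon$ up to an additive constant:
\[
L=\frac Ds\log\frac1\varepsilon-\log\log\frac1\varepsilon+O(1).
\]

We use three auxiliary lemmas. The first two serve the upper bound. The third serves the lower bound and is proved in Section~\ref{sec:signs}.

\begin{lemma}[Large parameters from one large input]\label{lem:scale}
Let $\Theta$ be a network, possibly with several outputs, of depth $L'$, with at most $W'$ neurons in each hidden or output layer. Let $Z\ge\max\{1,\mathcal P(\Theta)\}$. Then a network of width at most $4W'+1$ and depth $2L'$, with parameters in $[-1,1]$, maps $(x,Z)$ to $\Theta(x)$ for every $x$.
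\end{lemma}

\begin{proof}
Carry $Z$ by an identity neuron. For each affine form $\zeta$ of $\Theta$, the form $\zeta/Z$ has coefficients in $[-1,1]$. Insert a layer containing the four neurons $\rho_2(\pm Z\pm\zeta/Z)$. By \eqref{eq:mult}, they yield $\zeta$ with weights $\pm1/4$.
\end{proof}

\begin{lemma}[Selecting a weight]\label{lem:select}
Let $V,I\in\mathbb N_+$, and let $y(i_1,i_2,i_3)\in[0,1]$ be given for integers $0\le i_1,i_2<V$ and $0\le i_3<I$. A network of width at most $4V+4$ and depth $I+3$, with parameters in $[-1,1]$, maps each such triple to $y(i_1,i_2,i_3)$.
\end{lemma}

\begin{proof}
Put $\chi_V(t)=\fl{t/V}+\fl{-t/V}$. For integers $|t|<V$, this is $0$ if $t=0$ and $-1$ otherwise. Hence
\[
y(i_1,i_2,i_3)=\sum_{j_3<I}\ \sum_{j_2<V}\rho_1\Bigl(\sum_{j_1<V}y(j_1,j_2,j_3)\bigl(1+\chi_V(i_1-j_1)\bigr)+\chi_V(i_2-j_2)+\chi_I(i_3-j_3)\Bigr).
\]
The first layer contains the $4V$ floors involving $i_1$ and $i_2$. The second forms the $2V$ values $1+\chi_V(i_1-j_1)$ and $\chi_V(i_2-j_2)$. These values and $i_3$ are carried forward. Layer $j_3+3$ contains the $V$ terms belonging to $j_3$, and the two floors in $\chi_I(i_3-j_3)$ are placed one layer earlier. One more neuron accumulates the sum. All parameters lie in $[-1,1]$.
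\end{proof}

\begin{lemma}[Sign patterns]\label{lem:signs}
There is $C_1=C_1(D)\ge1$ with the following property. Let $W,L\ge2$, $P\ge1$ and $m\ge C_1W^2L\,2^L\log(WP)$. For any $x_1,\dots,x_m\in\Omega$, the networks $\Phi\in\mathcal N(W,L,P)$ produce at most $2^{m/10}$ vectors $(\operatorname{sgn}\Phi(x_i))_{i\le m}\in\{-1,0,1\}^m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
It suffices to prove the upper bound in the supremum norm and the lower bound in $L^1$. For the upper bound, set
\[
V=\Bigl\lfloor\frac W{16(N+1)}\Bigr\rfloor,\qquad I=\fl{L/2},\qquad M=\fl{(V^2I)^{1/D}}.
\]
For large $W_0$ we have $V\ge\sqrt W\ge2$ and $M^D\asymp W^2L$. When we compose subnetworks, we keep each output layer as a layer of identity neurons, so their parameters are never multiplied together. The input and other values needed later are carried by identity neurons.

\step{Generating large numbers.}
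Place $V$ neurons with constant value $P$ in the first layer. Square their sum in the second layer, and square again in each later layer. Layer $j\ge2$ then contains the constant $Z_j=(VP)^{2^{j-1}}$.

\step{Finding the cell.}
Put $a_d=\min\{\fl{Mx_d},M-1\}$, and write $\sum_dM^{d-1}a_d=i_1+Vi_2+V^2i_3$ with $0\le i_1,i_2<V$ and $0\le i_3<I$. A floor--ReLU network of size depending only on $D$, with parameters at most $V^2L$, computes $(a,i_1,i_2,i_3)$ from $x$. For large $L_0$ we have $Z_{\fl{L/4}}\ge V^2L$. By Lemma~\ref{lem:scale}, these values are therefore available at layer $L/4+O(1)$, using parameters in $[-1,1]$.

\step{Retrieving the data of the cell.}
Let $Z=Z_{L-L_1}$, where the constant $L_1$ is fixed below. For each cell, the function
\[
g_a(y)=A^{-1}M^s\,(f-T_{a/M}f)\bigl((a+y)/M\bigr)
\]
belongs to $\F_{1,0}$. Let $C_2$ be the constant in \eqref{eq:order} for this class, and put $\varepsilon=(C_2/\log Z)^{1/\nu}$. This is less than $1$ when $L_0$ is large. Theorem~\ref{thm:one} gives networks $\Psi(\cdot\,;K_a)$ with parameters bounded by $Z$ and $\|g_a-\Psi(\cdot\,;K_a)\|_\infty\le\varepsilon$. They differ only in the weight $K_a\in[0,Z]$.

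The $N$ monomial coefficients of $T_{a/M}f$ are bounded by a constant, by \eqref{eq:modulus}. A fixed affine map sends them into $[0,1]$. We retrieve these $N$ numbers and $K_a/Z$ by $N+1$ parallel copies of Lemma~\ref{lem:select}, setting unused table entries to zero. This takes width at most $(N+1)(4V+4)\le W/2$ and ends by layer $3L/4+O(1)$.

\step{Decoding.}
The output is to be
\[
\Phi(x)=T_{a/M}f(x)+AM^{-s}\,\Psi(Mx-a;K_a).
\]
Regard this as a function of $x$, $a$ and the retrieved numbers. We evaluate the polynomial by $\Mult$. In $\Psi$, we replace the edge of weight $K_a$ by a $\Mult$ in one extra layer. The resulting network has size depending only on $D$ and $r$. Its parameters are constants, $M$, $AM^{-s}$, $Z$ and the target-independent parameters of $\Psi$. All are at most $Z$ in absolute value when $L_0$ is large.

Lemma~\ref{lem:scale} turns it into a network with parameters in $[-1,1]$, whose depth we call $L_1$. This number depends only on $D$ and $r$. We attach this network after layer $L-L_1$. For large $W_0$ and $L_0$, all stages fit into width $W$ and depth $L$, so $\Phi\in\mathcal N(W,L,P)$. Finally, $\log Z=2^{L-L_1-1}\log(VP)\asymp2^L\log(WP)$, and hence
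\[
\|f-\Phi\|_\infty\le AM^{-s}\varepsilon\le C\bigl(W^2L\,2^L\log(WP)\bigr)^{-s/D}.
\]

\step{Lower bound.}
Now let $W,L\ge2$, and take $M=\lceil(C_1W^2L\,2^L\log(WP))^{1/D}\rceil$ and $m=M^D\ge32$. Fix $\varphi\in C_c^\infty((0,1)^D)$ with $\varphi=1$ on $\Omega'=[1/4,3/4]^D$. For $\sigma\in\{\pm1\}^m$, indexed by the cells, put
\[
f_\sigma(x)=c_0M^{-s}\sum_a\sigma_a\varphi(Mx-a).
\]
The derivatives of $\sum_a\sigma_a\varphi(\cdot-a)$ up to order $r+1$ are bounded on $\mathbb R^D$ independently of $M$ and $\sigma$. Hence $[f_\sigma]\le A$ for a small constant $c_0>0$. Since $f_\sigma$ vanishes near $0$, it belongs to $\F_{A,B}$.

Choose any $\Phi_\sigma\in\mathcal N(W,L,P)$ for each $\sigma$, and let $\sigma$ be uniformly random. Fix $y\in\Omega'$ and consider the $m$ points $(a+y)/M$. By Hoeffding's inequality, a fixed vector in $\{-1,0,1\}^m$ differs from $\sigma$ in at most $m/4$ places with probability at most $\exp(-m/8)$. We have $2^{m/10}\exp(-m/8)\le1/2$. By Lemma~\ref{lem:signs}, with probability at least $1/2$ the sign of $\Phi_\sigma$ thus differs from $\sigma_a$ at more than $m/4$ of the points. Each such point has error at least $c_0M^{-s}$. Integrating over $y$ gives
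\[
\mathbb E\|f_\sigma-\Phi_\sigma\|_{L^1}\ge\frac1m\int_{\Omega'}\mathbb E\sum_a\Bigl|(f_\sigma-\Phi_\sigma)\Bigl(\frac{a+y}M\Bigr)\Bigr|\,dy\ge2^{-D-3}c_0M^{-s}.
\]
As the networks $\Phi_\sigma$ were arbitrary, $\mathcal E_1(W,L,P)\ge2^{-D-3}c_0M^{-s}$.
\end{proof}

All derivatives of $f_\sigma$ up to order $r$ have supremum norm and $\gamma$-H\"older seminorm $O(c_0)$. The lower bound therefore also holds for the smaller class considered by \citet{Fan26}, for any $A,B>0$.

\section{Proof of Lemma~\ref{lem:signs}}\label{sec:signs}

\subsection{Proof Idea of Lemma~\ref{lem:signs}}

A network with floor neurons depends discontinuously on its parameters, so rounding the parameters does not give a cover. However, the magnitude bound limits the number of pieces of each activation that can be reached. Once the pieces are prescribed, the output is a rational function of the parameters. We subdivide the parameter space one layer at a time, as in \citet{BMM98}, and control both the number of pieces and the degrees.

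We use the following form of the theorem of \citet{War68}; see \citet[Corollary~2.1]{GJ95}. A list of $k\ge U$ real polynomials of degree at most $d\ge1$ in $U$ variables takes at most
\begin{equation}\label{eq:warren}
(8\mathrm e\,dk/U)^U
\end{equation}
sign vectors in $\{-1,0,1\}^k$.

\subsection{Proof of Lemma~\ref{lem:signs}}

\begin{proof}
By adding unused neurons and identity layers, we may assume that the depth is exactly $L$ and that every hidden layer has $W$ neurons. There are at most $5^{WL}$ assignments of activations; fix one. The number of parameters is at most $U:=(D+1)W^2L$. Adding dummy variables, we view them as a point $\theta\in[-P,P]^U$. We take $C_1\ge D+1$, so that $m\ge U$.

\step{Size of the arguments.}
Put $Y=(D+W)P\ge3$. Every activation maps $[-z,z]$ into $[-z^2,z^2]$ when $z\ge2$. Arguments in the first layer are bounded by $Y$. If those in one layer are bounded by $z\ge2$, then those in the next are bounded by $Yz^2$. All arguments in layer $l$ are therefore at most $z_l:=Y^{2^l-1}$ in absolute value. For $l=L$, the argument is the output itself.

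\step{Successive partitions.}
We construct partitions $\mathcal S_0,\dots,\mathcal S_L$ of $[-P,P]^U$ with the following property for $1\le l\le L$. On each part of $\mathcal S_{l-1}$, the argument of each neuron of layer $l$ at each input $x_i$ equals $F(\theta)/G(\theta)$, where $F$ and $G$ are polynomials of degree at most $d_l:=(3W)^{l-1}$ and $G$ has no zero on the part. The trivial partition $\mathcal S_0$ has this property for $l=1$.

To obtain $\mathcal S_l$, split each part of $\mathcal S_{l-1}$ according to the signs of the polynomials $(F-jG)G$. Here $F/G$ runs over the at most $Wm$ arguments, and $j$ runs over the integers with $|j|\le z_l$. These are at most $3z_lWm$ polynomials of degree at most $(3W)^l$. After padding the list if it has fewer than $U$ members, \eqref{eq:warren} gives
\begin{equation}\label{eq:refine}
|\mathcal S_l|\le|\mathcal S_{l-1}|\,\bigl(24\mathrm e\,(3W)^lz_lWm/U\bigr)^U .
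\end{equation}

The sign of $(F-jG)G$ is that of $F/G-j$. On each new part, these signs determine the value of every floor neuron and the branch of every other neuron in layer $l$. A neuron with argument $t=F/G$ thus outputs a constant, $t$, $t^2$, $2-t$, or $1/t$ with $t\ge1$. In each case the output is a quotient of polynomials of degree at most $2d_l$ whose denominator has no zero on the part. Over a common denominator, an argument in the next layer has numerator and denominator of degree at most $2Wd_l+1\le d_{l+1}$. This completes the induction.

\step{Counting.}
The signs of all $m$ outputs are constant on each part of $\mathcal S_L$. Put $\Gamma=2^L\log(WP)\ge2^L$ and $\mu=m/U$. By \eqref{eq:refine}, the logarithm of the total number of sign vectors is at most
\[
WL\log5+U\sum_{l=1}^L\bigl(\log(24\mathrm eW)+l\log(3W)+2^l\log Y+\log\mu\bigr)\le U\,(C'\Gamma+L\log\mu),
\]
where $C'$ depends only on $D$. Since $L\le\sqrt{2\Gamma}$ and $\log\mu\le2\sqrt\mu$, this is at most
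\[
m\bigl(C'\Gamma/\mu+2\sqrt{2\Gamma/\mu}\bigr).
\]
By assumption $\Gamma/\mu\le(D+1)/C_1$, so the last expression is at most $m/10$ when $C_1$ is large enough.
\end{proof}

\section{Conclusion}

For H\"older balls of every smoothness, one network architecture of depth $9$ with piecewise rational activations encodes its targets as efficiently as any code can, up to a factor $1+o(1)$ (Theorem~\ref{thm:one}). Used as a decoder inside a larger network, it also gives the exact order of the error for prescribed width, depth and parameter magnitude (Theorem~\ref{thm:two}).

Some limitations remain. The sharp leading constant refers to the ball $\F_{A,B}$; for the subclass used by \citet{Fan26} we have shown only that the order is optimal. That constant relies on a minimal cover at a coarse scale, which we do not give in closed form. We do not know whether depth $9$ is the least possible. Finally, the construction uses exact arithmetic and the discontinuity of the floor. It would be interesting to know whether a continuous elementary activation can also reach the entropy limit in the uniform norm.

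\end{document}
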